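# Identical Convex Robots in Three Dimensions Have an Exact Polynomial Barrier Function Only If They Are Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies which rigid robots admit an exact barrier function, that is, a function of the relative pose that vanishes at contact and is positive at every collision-free pose. We prove that two identical convex bodies in unbounded three-dimensional space have a polynomial barrier only if they are balls. For semialgebraic bodies, the same holds for every formula built from arithmetic operations and entire functions. In the plane, by contrast, there is a dense class of convex shapes any two of which have a polynomial barrier. Two ellipsoids in space have one precisely when one is a ball and the other has an axis of revolution. For all other pairs of ellipsoids, even a continuously differentiable piecewise polynomial barrier has zero gradient at some contact pose. Finally, we give a closed-form barrier for any two ellipsoids that uses radicals and is exact, analytic and free of critical points.

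## I. INTRODUCTION

Navigation functions [2] and control barrier functions [3] encode collisions by a scalar function. For spherical agents, the squared distance between the centers minus the squared sum of the radii is such a function. It is polynomial and gives up none of the free space. A recurring goal in multi-agent control is a comparable expression for other shapes.

Verginis and Dimarogonas [1], [4] pursued this goal for agents composed of ellipsoids. They use a discriminant that detects the contact of two planar ellipses, and in [1] they apply it to three coordinate projections. The resulting spatial function is not exact (Section V). Exact algebraic tests for ellipsoids rely on the roots of a quartic [5] or on several sign conditions [6]. Other methods solve an optimization problem at each pose [7] or add a hyperplane to the controller state [8], [9]. To our knowledge, it has not been determined which shapes permit a single exact polynomial.

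In this work, we show that among identical convex robots moving in all of $\mathbb R^3$, only balls do (Theorem 1). For any other convex shape, a polynomial that vanishes at contact also vanishes at collision-free poses. In the plane, a dense class of shapes has exact polynomial barriers (Theorem 2). We then classify pairs of ellipsoids, for which the spurious zeros reach the contact set (Theorem 3), and give an exact formula with radicals (Theorem 4).

The principle that a polynomial vanishing on a boundary vanishes on its Zariski closure is standard [12]. Our task is to find real collision-free poses in that closure for an arbitrary shape. The contrast between plane and space parallels the theory of numerical ranges, where Kippenhahn's planar theorem fails in three dimensions because of additional real points [10], [11]. Theorem 4 is a short consequence of the root pattern of [5] and Ferrari's solution of the quartic.

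Section II collects the background and Section III states the problem. Section IV contains the results, Section V gives examples, and Section VI concludes.

## II. PRELIMINARIES

### A. Notation

For complex vectors, $a\cdot b=\sum a_ib_i$ is bilinear, $\bar a$ is the conjugate, and $|a|^2=a\cdot\bar a$. The complex sphere is $S=\{n\in\mathbb C^3:n\cdot n=1\}$. Its projective closure $\widehat S$ adds a conic at infinity. Every $n\in S$ can be written as
$$n=\cosh t\,e_1+i\sinh t\,e_2 \tag{1}$$
with $t\in\mathbb R$ and a real orthonormal frame $(e_1,e_2,e_3)$.

A convex body is a compact convex set with nonempty interior. The support function of a compact set $K$ is $h(u)=\max_{q\in K}u\cdot q$. Where $h$ is smooth, $p=\nabla h$ is the unique maximizer, and on the unit sphere
$$h=n\cdot p,\qquad dh=p\cdot dn,\qquad n\cdot dp=0. \tag{2}$$

### B. Algebraic Functions and Hyperbolic Forms

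A semialgebraic function on the real sphere is analytic and algebraic on finitely many connected open sets with dense union [12]. We apply the standard local theory of branched coverings [13] to one such set $U$.

**Proposition 1.** There is a conjugation-invariant algebraic curve $\Sigma\subset\widehat S$, containing the conic at infinity, with the following properties.

(i) The analytic continuations of $(h,p)|_U$ form a connected finite covering $X$ of $\widehat S\setminus\Sigma$.

(ii) All but finitely many points of $\Sigma$ are *ordinary*, in the following sense. There are local coordinates $(\psi,\vartheta)$ with $\Sigma=\{\psi=0\}$. On each local sheet, after a substitution $\psi=z^k$, each of $h$ and $p$ is either identically zero or an integer power of $z$ times a nowhere-vanishing holomorphic function of $(z,\vartheta)$.

We regard $n,h,p$ as functions on $X$, where (2) remains valid. Since $h$ is real on $U$, each $y\in X$ has a conjugate $\bar y\in X$ at which $n$ and $p$ take the conjugate values.

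A real form $F(u,t)$ of degree $m$ on $\mathbb R^2\times\mathbb R$, monic in $t$, is *hyperbolic* if its roots $h_1(u)\ge\dots\ge h_m(u)$ are real for all real $u$. It is *strictly hyperbolic* if they are also distinct for $u\ne0$.

**Proposition 2** ([14], [15]). The largest root of a hyperbolic form is convex, and hence is a support function. Every hyperbolic form is a limit of strictly hyperbolic forms of the same degree.

## III. PROBLEM FORMULATION

Consider two rigid agents, or two links of different agents, with nonempty compact shapes $K$ and $L$. At the relative pose $g=(R,x)$ they occupy $K$ and $x+RL$. The *free set* is
$$\mathcal F=\{(R,x):K\cap(x+RL)=\emptyset\}.$$
Its boundary $\mathcal C$ in the space of poses is the *contact set*.

**Definition 1.** A *barrier* for $(K,L)$ is a function defined on $\mathcal F\cup\mathcal C$ that is positive on $\mathcal F$ and zero on $\mathcal C$.

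Barriers are thus always exact in this paper. Nothing is required at the remaining poses.

**Definition 2.** A *branch-free formula* is obtained from real constants and the entries of $(R,x)$ by finitely many arithmetic operations and applications of entire functions. It is *defined* at a real or complex pose if no division by zero occurs.

This class contains polynomials, rational functions, and neural networks with tanh, sigmoid or sine activations. It excludes radicals and case distinctions.

**Problem 1.** Determine the shapes that admit a polynomial or branch-free barrier, and construct a closed-form barrier for ellipsoids whose gradient does not vanish on $\mathcal C$.

## IV. MAIN RESULTS

### A. Identical Agents in Space

**Lemma 1.** Let $Y$ be a connected complex manifold and $g:Y\to\mathbb C^{3\times3}\times\mathbb C^3$ a holomorphic map. Let $Y_0\subset Y$ be, in some holomorphic chart, a nonempty open subset of $\mathbb R^{\dim Y}$. If a branch-free formula $f$ is defined and zero on $g(Y_0)$, then it is zero wherever it is defined on $g(Y)$.

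*Proof.* Evaluate the formula step by step on $Y$. Each division removes the zero set of a holomorphic function that is nonzero on $Y_0$, which leaves a connected open set. On the final set, $f\circ g$ is holomorphic and vanishes on $Y_0$, so it vanishes identically. ∎

**Theorem 1.** Let $K\subset\mathbb R^3$ be nonempty and compact. Suppose that $(K,K)$ has a polynomial barrier, or that $K$ is semialgebraic and $(K,K)$ has a branch-free barrier. Then the convex hull of $K$ is the convex hull of finitely many balls, where radius zero is allowed. If $K$ is a convex body, it is a ball.

*Proof.* Let $f$ be the barrier. Under either hypothesis, $h$ is semialgebraic. Indeed, if $f$ is a polynomial, then $\mathcal F$ is open and closed in $\{f\ne0\}$, so it is semialgebraic. Its complement is $\{(R,x):x\in K-RK\}$. The support function $h(n)+h(-R^\top n)$ of $K-RK$ is therefore semialgebraic in $(R,n)$, and it equals $2h(n)$ when $R^\top n=-n$.

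Fix one of the sets $U$ of Section II-B. Steps 1–5 show that
$$p(n)=c+rn\quad\text{on }U \tag{3}$$
for constants $c$ and $r$.

*Step 1: complex contact poses.* Define
$$Y=\{(y,y',R)\in X\times X\times SO(3,\mathbb C):Rn(y')=-n(y)\},$$
$$g(y,y',R)=\big(R,\ p(y)-Rp(y')\big).$$
The manifold $Y$ is a bundle over $X\times X$ with fiber $SO(2,\mathbb C)\cong\mathbb C^*$, so it is connected.

When $y,y'\in U$ and $R$ is real, the two bodies share the point $p(y)$, and any translation in the direction $n(y)$ separates them. These poses lie in $\mathcal C$. By Lemma 1, **$g(Y)$ contains no free pose**. In particular, its real poses have bounded $x$. We assume that (3) fails and construct real poses in $g(Y)$ with $|x|\to\infty$.

The following choice will be used twice. Write $n(y)$ as in (1), take $y'=\bar y$, and let $R$ be the half-turn about $e_2$. Then $R\bar n=-n$. With $p_j=p(y)\cdot e_j$, the translation is
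$$x=2\operatorname{Re}p_1\,e_1+2i\operatorname{Im}p_2\,e_2+2\operatorname{Re}p_3\,e_3 .$$
It therefore suffices to find points of $X$ with
$$\operatorname{Im}p_2=0,\qquad |\operatorname{Re}p_3|\to\infty. \tag{4}$$

We will look for them on complexified great circles
$$n(\zeta)=\cos\zeta\,a_1+\sin\zeta\,a_2,\qquad \zeta=\theta+it, \tag{5}$$
where $(a_1,a_2,a_3)$ is a real orthonormal frame. On such a circle, (1) holds with $e_1=n(\theta)$, $e_2=n'(\theta)$ and $e_3=a_3$.

*Step 2: existence of a pole.* Suppose that $dp(v)$ is parallel to $v$ for all tangent vectors $v$ on $U$. Then $dp=r(n)\,dn$. Differentiation gives $dr\wedge dn=0$, so $r$ is constant and (3) holds.

Hence, for some $n\in U$ and some unit tangent $v$, the vector $a=n\times v$ satisfies $a\cdot dp(v)\ne0$. Thus $a\cdot p$ is nonconstant on the great circle $C=\{a\cdot n=0\}$. This persists under small real perturbations of $a$. We may therefore assume that the projective closure of $C$ meets $\Sigma$ in finitely many points, all ordinary.

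A nonconstant algebraic function on a projective curve has a pole. Consequently, a branch of $a\cdot p$ on $C$ has a pole at one of these points. Let $\Gamma$ be the irreducible component of $\Sigma$ through that point. Then a branch of $p$ has a pole along $\Gamma$.

If $\Gamma$ is not the conic at infinity, this branch has the form
$$p=z^{-j}\big(\nu(\vartheta)+O(z)\big),\qquad j\ge1,\quad\nu\ne0, \tag{6}$$
near ordinary points. The leading terms of $n\cdot dp=0$ give $n\cdot\nu=0$ and $n\cdot\nu'=0$ on $\Gamma$. Writing now $v=dn/d\vartheta$ for the tangent of $\Gamma$, we get $v\cdot\nu=0$. Hence $\nu$ is parallel to $n\times v$.

Steps 3–5 treat the three possibilities for $\Gamma$.

*Step 3: $\Gamma$ has infinitely many real points.* Then $\Gamma$ is conjugation-invariant and is not the conic at infinity. At a real ordinary point $n_0$, its tangent is real, so $\nu$ is a complex multiple of a real vector.

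Take a circle (5) with $a_1=n_0$ and with $a_2+a_3$ parallel to $\nu$. It is transversal to $\Gamma$. On a lift of this circle,
$$p=c_0\,\zeta^{-j/k}\big(a_2+a_3+o(1)\big)\quad\text{as }\zeta\to0,$$
with $c_0\ne0$, while $(e_1,e_2,e_3)\to(a_1,a_2,a_3)$.

Keep $|\zeta|=\varepsilon$ and let the argument of $c_0\zeta^{-j/k}$ run from $-\pi/4$ to $\pi/4$. For small $\varepsilon$, the quantity $\operatorname{Im}p_2$ changes sign, and $\operatorname{Re}p_3\ge\frac12|c_0|\varepsilon^{-j/k}$ throughout. This gives (4).

*Step 4: $\Gamma$ has finitely many real points and is not the conic at infinity.* At a nonreal point of $\Gamma$, the vector $e_3$ of (1) is parallel to $n\times\bar n$. We claim that some nonreal ordinary point $n_0$ satisfies
$$\nu\cdot e_3\ne0,\qquad \nu\not\parallel e_3. \tag{7}$$

Since $(n\times v)\cdot(n\times\bar n)=v\cdot\bar n$, failure of the first condition on an open set would make $|n|^2$ locally constant. This is impossible for a nonconstant holomorphic map.

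Failure of the second condition on an open set would make the holomorphic direction $[\nu]$ real, and hence constant. Then $\Gamma$ would be a complexified real great circle, which has infinitely many real points.

Both failure sets are closed with empty interior, which proves the claim.

In the frame at $n_0$, fix the real rotation $R=\operatorname{diag}(-1,-1,1)$ and put $M=-R$. The reflection $M$ fixes $n_0$. For this $R$, the points of $Y$ satisfy
$$n(y')=Mn(y),\qquad x=p(y)+Mp(y').$$

By (7), we can rescale $z$ and $\psi$ so that $\nu=\nu_0+e_3$ at $n_0$, with $\nu_0\ne0$ in the complex span of $e_1,e_2$. The differentials of $\psi(n)$ and $\psi(Mn)$ at $n_0$ are represented by nonzero multiples of the independent tangent vectors $\nu_0+e_3$ and $\nu_0-e_3$. These two functions are therefore local coordinates. The equations $\psi(n)=z^k$ and $\psi(Mn)=z'^k$ then determine a point of $Y$ for all small nonzero $z,z'$, with both $y$ and $y'$ on the sheet (6).

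For large $\tau>0$ and $|\alpha_1|,|\alpha_2|\le\frac12$, choose $z,z'$ continuously so that
$$z^{-j}=\tau(1+\alpha_1),\qquad z'^{-j}=\tau(-1+\alpha_2).$$
Uniformly in $(\alpha_1,\alpha_2)$,
$$x/\tau=(\alpha_1+\alpha_2)\nu_0+(2+\alpha_1-\alpha_2)e_3+o(1).$$

Since $n_0\cdot\nu_0=0$ and $n_0$ is nonreal, the line $\mathbb C\nu_0$ contains no nonzero real vector. Hence
$$\mathbb C^3=(\mathbb Re_1+\mathbb Re_2)\oplus\mathbb C\nu_0\oplus\mathbb Ce_3$$
as a real vector space. Require the last two components of $x/\tau$ to be $0$ and $2e_3$. These equations have the form $\alpha=E_\tau(\alpha)$, where $E_\tau$ is continuous and tends uniformly to zero. Brouwer's theorem gives a solution for all large $\tau$. The corresponding $x$ is real, and $|x|\ge2\tau$.

*Step 5: $\Gamma$ is the conic at infinity.* Parametrize the circle $C$ of Step 2 by (5), with $a_3=a$ and with the pole at $t\to+\infty$. Put $H(\zeta)=h(n(\zeta))$. Puiseux expansions in $e^{i\zeta}$ give
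$$H=c_1e^{-im\zeta}(1+o(1)),\qquad p_3=c_2e^{-i\mu\zeta}(1+o(1)),$$
with $c_1c_2\ne0$ and $\mu>0$.

We first show that $m\ge\mu+1$. By (2), the components of $n\times p$ are the derivatives of $h$ along the infinitesimal rotations. These vector fields are holomorphic on $\widehat S$ and tangent to $\Gamma$. Locally, they are therefore holomorphic combinations of $z\partial_z$ and $\partial_\vartheta$. Proposition 1(ii) gives $|n\times p|=O(|h|)$. On $C$ we have $a\times(n\times p)=p_3n$, and $|n|$ has order $e^t$. Thus $m\ge\mu+1$.

The component of $p$ orthogonal to $a$ is $Hn+H'n'$. It follows that
$$p_2=iH\sinh t+H'\cosh t=\tfrac i2(1-m)e^tH\,(1+o(1)).$$
Consequently,
$$\operatorname{Im}p_2=\tfrac{1-m}{2}e^{(m+1)t}\big[\operatorname{Re}(c_1e^{-im\theta})+o(1)\big],$$
$$\operatorname{Re}p_3=e^{\mu t}\big[\operatorname{Re}(c_2e^{-i\mu\theta})+o(1)\big].$$

The zeros of the first sinusoid are $\pi/m$ apart, and those of the second are $\pi/\mu>\pi/m$ apart. Some zero $\theta_0$ of the first is therefore not a zero of the second. For large $t$, the intermediate value theorem gives a zero of $\operatorname{Im}p_2$ with $\theta\to\theta_0$. This yields (4) and completes the proof of (3).

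*Step 6: conclusion.* Convexity of $h$ gives $r\ge0$ in (3). Suppose that $c\cdot n+r>h(n)$ for some real unit vector $n$, which we may take outside $\Sigma$. Choose a real point of $Y$ with $n(y)=n$ and $y'\in U$. The second body then lies in $\{q:q\cdot n\ge c\cdot n+r\}$, so the pose is free, contrary to Step 1.

Thus $h(n)\ge c\cdot n+r$ everywhere, with equality on $U$. The finitely many sets $U$ have dense union, so $h$ is the maximum of the support functions of finitely many balls.

Finally, let $K$ be a convex body. A segment in its boundary would give a segment of contact poses with fixed $R$. By Lemma 1, $f$ would vanish at the distant free poses on the same line. So the boundary contains no segment.

If a minimal generating family had more than one ball, connectedness of the sphere would give a direction in which two of them attain $h$. Their support points would coincide, so one ball would contain the other. This contradicts minimality, and $K$ is a ball. ∎

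**Remark 1.** Finite unions of balls do have polynomial barriers, obtained by multiplying the pairwise quadratic ones. Theorem 1 also shows that the free set of two identical nonspherical convex bodies is not of the form $\{P_1>0,\dots,P_N>0\}$ with polynomials $P_i$, since their product would be a barrier.

### B. Planar Agents

**Theorem 2.** There is a class of planar convex bodies, dense in the Hausdorff metric and containing all ellipses, any two of which have a polynomial barrier on $SE(2)$.

*Proof.* Take the bodies whose support function is the largest root of a strictly hyperbolic form of degree at least two. Degree two gives the ellipses. A polygon with vertices $v_i$ corresponds to the hyperbolic form $\prod_i(t-u\cdot v_i)$. Density follows from Proposition 2 and the continuity of roots.

Let $K,L$ correspond to forms $F,G$ of degrees $m,l$. The body $x+RL$ corresponds to $G_g(u,t)=G(R^\top u,t-u\cdot x)$. Denote the ordered roots of $F$ and $G_g$ by $h_i$ and $k_j$.

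Call two forms *tangent* if their gradients are linearly dependent at some common complex projective zero. By elimination, tangency is a Zariski closed condition on the coefficients, classically expressed by the tact invariant. For real forms it is therefore the zero set of a nonnegative polynomial $\Theta$. We show that $\Theta(F,G_g)$ is a barrier.

At contact, $k_l\le h_1$ everywhere, with equality at a separating normal. These simple roots have equal gradients there, so the forms are tangent.

At a free pose, some unit vector $u_0$ satisfies $h_i(u_0)<k_j(u_0)$ for all $i,j$. In particular, the forms have no common factor. All these inequalities are reversed at $-u_0$. Each of the $ml$ differences $h_i-k_j$ therefore vanishes on a fixed open half-circle from $u_0$ to $-u_0$. Since the roots are simple, this gives $ml$ distinct common projective zeros. By Bézout's theorem there are no others, and all are transversal. Hence $\Theta>0$. ∎

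### C. Pairs of Ellipsoids

Let $K=\{q:q^\top E_K^{-1}q\le1\}\subset\mathbb R^3$, with $E_K$ positive definite, and define $L$ likewise. Call the pair *exceptional* if one body is a ball and the other has an axis of revolution. A function is *piecewise polynomial* if at every point it agrees with one of finitely many fixed polynomials.

**Theorem 3.** Exceptional pairs have a polynomial barrier. For every other pair of ellipsoids, the following hold.

(i) For every $d>0$, a branch-free formula that is defined and zero on a nonempty open part of $\mathcal C$ is zero or undefined at some pose where the bodies are at distance $d$.

(ii) Every piecewise polynomial function that is $C^1$ near $\mathcal C$ and zero on $\mathcal C$ has a critical point on $\mathcal C$.

*Proof.* For an exceptional pair, let $(\rho,z)$ be the cylindrical coordinates of the ball's center in the frame of the other body. The bodies meet precisely when their meridian sections do. Theorem 2 gives a barrier $P(\rho,z)$ for these sections. Then $P(\rho,z)+P(-\rho,z)$ is a barrier that is polynomial in $\rho^2$ and $z$, and hence in the pose.

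For any other pair, there is a rotation $R_0$ for which $E_K^{-1}R_0E_LR_0^\top$ has distinct eigenvalues $\kappa_1>\kappa_2>\kappa_3$. This is clear if one body is a ball. Otherwise, align noncircular principal sections of the two bodies and rotate about their common normal. One eigenvalue stays fixed, while the other two have constant product and nonconstant sum. A generic angle makes all three distinct.

Let $Y$ consist of the complex tuples $(R,u,s,s')$ with $R\in SO(3,\mathbb C)$, $ss'\ne0$ and
$$s^2=u^\top E_Ku,\qquad s'^2=u^\top RE_LR^\top u.$$
Map each tuple to the pose $(R,x)$ with
$$x=E_Ku/s+RE_LR^\top u/s'. \tag{8}$$
The real tuples with $s,s'>0$ parametrize the smooth hypersurface $\mathcal C$. At $R_0$, the two quadratic forms define distinct nonsingular conics, and loops around them change the signs of $s$ and $s'$ separately. Hence $Y$ is connected.

Fix $R=R_0$ and choose linear coordinates in which the two matrices are $I$ and $\operatorname{diag}(\kappa_i)$. For $s=1$ and $s'=-\kappa_2$, equation (8) becomes $x_i=(1-\kappa_i/\kappa_2)u_i$. Since $u_2$ may be complex, the image of $Y$ contains the whole real curve
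$$x_2=0,\qquad \frac{x_1^2}{\kappa_1-\kappa_2}-\frac{x_3^2}{\kappa_2-\kappa_3}=1-\frac1{\kappa_2}. \tag{9}$$

Consider its arc with $x_1,x_3\ge0$. If $\kappa_2\ge1$, the arc starts at a point with $x_3=0$ and $x_1^2<\kappa_1$. Otherwise, it starts at a point with $x_1=0$ and $x_3^2<1$. In both cases it starts in the interior of $K+R_0L$, and both coordinates increase to infinity. The distance between the bodies takes every positive value along the arc. Lemma 1 proves (i).

The arc meets $\mathcal C$ at a pose $g_0$ with $x_1,x_3>0$. By (8), the outer normal there has positive first and third components, so the crossing is transversal. A polynomial that vanishes on an open part of $\mathcal C$ vanishes on both $\mathcal C$ and (9). Its differential on $SE(3)$ is therefore zero at $g_0$.

Now let $f$ be as in (ii), with pieces $P_i$, and let $D=x\cdot\nabla_x$, a vector field transversal to $\mathcal C$. Approaching each contact pose along $D$ shows that the closed sets
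$$\mathcal C_i=\{g\in\mathcal C:P_i(g)=0,\ DP_i(g)=Df(g)\}$$
cover $\mathcal C$. Since there are finitely many, one of them has interior points arbitrarily close to $g_0$. For that index, $Df(g_0)=DP_i(g_0)=0$. As $f$ vanishes on $\mathcal C$, the pose $g_0$ is critical. ∎

### D. An Exact Barrier for Ellipsoids

Let $A$ and $B$ be the symmetric $4\times4$ matrices, in homogeneous coordinates, of
$$q_K(q)=q^\top E_K^{-1}q-1,\qquad q_L(q)=(q-x)^\top RE_L^{-1}R^\top(q-x)-1.$$
Set $T=-A^{-1}B$ and $T_0=T-\frac14(\operatorname{tr}T)I$, and define
$$P=-\tfrac12\operatorname{tr}T_0^2,\qquad Q=-\tfrac13\operatorname{tr}T_0^3,\qquad W=\det T_0.$$
Let $w$ be the largest real root of the cubic
$$w^3+2Pw^2+(P^2-4W)w-Q^2=0, \tag{10}$$
which is available from Cardano's formula.

**Theorem 4.** For any two ellipsoids in $\mathbb R^3$,
$$\beta=-w-2P-\frac{2Q}{\sqrt w} \tag{11}$$
is a barrier. It is real analytic near $\mathcal F\cup\mathcal C$ and satisfies $x\cdot\nabla_x\beta>0$ on $\mathcal F\cup\mathcal C$.

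*Proof.* We first recover the root pattern of [5]. Choose linear coordinates with $E_K=I$ and $RE_L^{-1}R^\top=\operatorname{diag}(b_i)$. The characteristic polynomial of $T$ is
$$\chi(\lambda)=\big(\lambda+1-\gamma(\lambda)\big)\prod_i(\lambda+b_i),\qquad \gamma(\lambda)=\sum_i\frac{\lambda b_ix_i^2}{\lambda+b_i}.$$

For $\lambda\ge0$ we have $\gamma(\lambda)-\lambda-1=\min_q(\lambda q_K+q_L)$. When $x\ne0$, this function is strictly concave and is negative at $0$ and for large $\lambda$. By Lagrange duality its maximum is $\min_Kq_L$. Thus $\chi$ has two distinct positive roots on $\mathcal F$ and a positive double root on $\mathcal C$.

If the $b_i$ are distinct and all $x_i\ne0$, the values $\chi(-b_i)$ alternate in sign. This gives two roots in $[-\max b_i,-\min b_i]$, and by continuity the same holds in general. On $\mathcal F\cup\mathcal C$, the roots therefore satisfy $\lambda_1\ge\lambda_2>0>\lambda_3\ge\lambda_4$.

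Let $\mu_i$ be the corresponding eigenvalues of $T_0$. The roots of (10) are $(\mu_1+\mu_j)^2$ for $j=2,3,4$. We have
$$(\mu_1+\mu_2)^2-(\mu_1+\mu_3)^2=(\mu_2-\mu_3)(\mu_1-\mu_4)>0,$$
and likewise with $3$ and $4$ interchanged. Hence $w=(\mu_1+\mu_2)^2$ is a positive simple root, and (11) is analytic. Comparing coefficients in
$$\mu^4+P\mu^2+Q\mu+W=(\mu^2-\sqrt w\,\mu+\mu_1\mu_2)(\mu^2+\sqrt w\,\mu+\mu_3\mu_4)$$
gives $\beta=(\lambda_1-\lambda_2)^2$. So $\beta$ is a barrier.

Finally, replace $x$ by $\sqrt\tau\,x$ and differentiate at $\tau=1$. Factor $\chi=\chi_+\chi_-$, where $\chi_+=(\lambda-\lambda_1)(\lambda-\lambda_2)$. Both factors are analytic in $\tau$. For $\lambda>0$ we have $\partial_\tau\chi<0$ and $\chi_->0$, so $(\partial_\tau\chi_+)(\lambda_j)<0$ for $j=1,2$. Since $\beta$ is the discriminant of $\chi_+$,
$$\partial_\tau\beta=-2\big[(\partial_\tau\chi_+)(\lambda_1)+(\partial_\tau\chi_+)(\lambda_2)\big]>0.\qquad∎$$

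**Remark 2.** For agents composed of ellipsoidal links, the product of (11) over the relevant link pairs is positive when these links are disjoint and vanishes at their first contact. It can therefore serve as the collision term of the obstacle function in [1]. Convergence of the resulting controller is a separate question.

## V. EXAMPLES

Consider two identical ellipsoids with semi-axes $1,1,2$, placed so that
$$E_K=\operatorname{diag}(1,1,4),\qquad RE_LR^\top=\operatorname{diag}(4,1,1),\qquad x=(d,0,d).$$
They touch at $d=\sqrt5$ and are disjoint for larger $d$. This ray is the arc (9), so every polynomial that vanishes on $\mathcal C$ vanishes along all of it. For the discriminant of $\chi$ this can be seen directly, since
$$\chi(\lambda)=(\lambda+1)^2\Big(\lambda^2-\tfrac{5d^2-17}{4}\lambda+1\Big).$$
In contrast, (11) gives $\beta=\frac5{16}(d^2-5)(5d^2-9)$ for $d\ge\sqrt5$.

The function of [1] is positive precisely when at least one of the three projected cubics has positive discriminant. It can err in both directions.

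- Two unit balls with offset $(1.3,1.3,1.3)$ are disjoint, yet all three discriminants are negative.
- For a unit ball and a ball of radius $\frac14$ centered at $(\frac12,0,d)$, the cubic of the $xy$-projection is proportional to $(\lambda-1)(16\lambda^2-13\lambda+1)$. Its discriminant is positive for every $d$, including at contact.

## VI. CONCLUSIONS AND FUTURE WORKS

Exact polynomial barriers exist for a dense class of planar convex shapes, whereas for identical convex bodies in $\mathbb R^3$ they exist only for balls. For nonexceptional pairs of ellipsoids, the obstruction reaches the contact set, and radicals remove it.

Two questions remain open. Theorem 1 uses poses at arbitrarily large distances, so it does not classify general shapes in a bounded workspace. It also requires identical bodies. The exceptional pairs show that this hypothesis cannot simply be dropped, and we do not know whether two different convex bodies in $\mathbb R^3$, neither a ball, can have a polynomial barrier.
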